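# A Lattice Barrier at Root-Exponential Accuracy for Coarse Quantization of Random Analytic Frames

Claude

*Autonomous unpublished manuscript*

## Abstract

One-bit Sigma-Delta quantization of suitable smooth frames of $N$ vectors in $\mathbb{R}^d$ reaches the error $e^{-c\sqrt\lambda}$, where $\lambda=N/d$, while counting bits permits $2^{-\lambda}$. We show that for random analytic frames with least-squares reconstruction this gap is computational, under a standard lattice assumption. Fix $d$, add an arbitrarily small Gaussian analytic perturbation to an efficiently computable analytic frame path, sample it at nearly equidistributed points, and reconstruct with the canonical dual. Almost surely, for each $\gamma>0$ and large $N$, every signal in a small ball has a one-bit representation with error at most $2^{-(1-\gamma)\lambda}$. However, a polynomial-time quantizer that receives the frame as input and reaches the error $\exp(-\lambda^{1/2+\delta})$, for some $\delta>0$, would solve worst-case lattice problems within polynomial factors. The exponent $1/2$ is sharp: for suitable sample points we give a polynomial-time one-bit quantizer with error $e^{-c\sqrt\lambda}$. The same three statements hold on the uniform grid for a tapered dual, where the efficient quantizer is Sigma-Delta.

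## I. Introduction

A frame $E\in\mathbb{R}^{N\times d}$ describes a signal $x\in\mathbb{R}^d$ by the $N$ numbers $Ex$. In coarse quantization these numbers are traded for a word $q$ over a small alphabet, such as $\{\pm1\}$, and $x$ is estimated by $Fq$ for a left inverse $F$ of $E$. The $2^N$ one-bit estimates cannot approximate a ball of radius $\mu$ to better than $\mu2^{-\lambda}$, where $\lambda=N/d$ is the oversampling rate. We call this the entropy bound.

For a given decoder $F$, one would like to know how accurate the best word is and how accurate a word an algorithm can find. This is the *synthesis problem*, which Chou and Güntürk [8] describe as generally open. We study both questions for frames sampled from analytic curves, a natural setting for Sigma-Delta ($\Sigma\Delta$) quantization.

### A. Noise shaping for finite frames

Benedetto, Powell and Yılmaz [2] brought $\Sigma\Delta$ quantization to finite frames. Errors of order $\lambda^{-r}$ were then obtained with frames or duals that terminate smoothly [3], [4], and with Sobolev duals [5]. Without such termination, boundary terms obstruct high-order schemes even on a circle [11]. Krahmer, Saab and Ward [1] used the stable schemes of Güntürk [6] and of Deift, Güntürk and Krahmer [7], with order $r\asymp\sqrt\lambda$, to reach the error $e^{-c\sqrt\lambda}$ for Sobolev self-dual frames and for harmonic frames. Their experiments suggested that the method gives no more.

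Exponential accuracy has since been achieved by changing the decoder. The beta duals of [8] come close to the entropy bound for Gaussian frames, and Iwen and Saab [9] obtain exponential decay in the bit rate by compressing the $\Sigma\Delta$ output. Beta duals give the bits exponentially unequal weights, whereas the canonical dual treats them alike; see [10] for this distinction. These results do not determine what is possible when the bits have comparable weights.

### B. Rounding with independent random vectors

Signed sums of $N$ independent random numbers or vectors can be exponentially close to a target [12]–[14]. For random numbers, the best known polynomial-time accuracy is $e^{-c\log^2N}$, due to Karmarkar and Karp [15]. Hoberg et al. [16] connected worst-case number balancing with lattice problems. Closest to our work, Vafa and Vaikuntanathan [17] derived average-case hardness for independent Gaussian inputs from worst-case lattice assumptions.

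Samples of an analytic curve are very far from independent, and $\Sigma\Delta$ schemes exploit this to do much better than [15]. The question is how far smoothness helps.

### C. Quantization of random analytic frames

We fix $d$ and sample the path

$$f(t)=f_0(t)+\sigma\sum_{j\ge0}\rho^{-j}z_jt^j,\qquad 0\le t\le1. \tag{1}$$

Here $f_0$ is an efficiently computable analytic path, for example the harmonic one. The numbers $\sigma>0$ and $\rho>1$ are fixed, and the $z_j$ are independent standard Gaussian vectors in $\mathbb{R}^d$. The sample points are nearly equidistributed, as defined in Section II-A. The decoder is least squares with nonincreasing weights $w_n\le1$, which are at least $1/2$ on the first half of the interval. Unit weights give the canonical dual. We prove three results.

1. **The entropy exponent is attained** (Theorem 17). Suppose $w_N\ge\exp(-N^{3/5})$. Almost surely, for every $\gamma>0$ there is a ball on which the best one-bit word has error at most $2^{-(1-\gamma)\lambda}$ for all large $N$.

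2. **Efficient quantizers stop at the root-exponential scale** (Theorem 7). Assume that the shortest independent vectors problem is hard to approximate within polynomial factors. Then no polynomial-time algorithm, given the frame and the signal, reaches the error $w_N\exp(-N^{1/2+\delta})$ for any $\delta>0$. It cannot do so even for an inverse-polynomial fraction of paths and signals.

3. **That scale is reached efficiently** (Theorems 11 and 13). One-bit $\Sigma\Delta$ quantization has error $e^{-c\sqrt\lambda}$ on the uniform grid, with weights satisfying $\log(1/w_N)=O(\sqrt N\log N)$. A different one-bit quantizer achieves this with the canonical dual, at specially chosen sample points that do not depend on the path.

Thus, for the two decoders in the third result, the number of correct binary digits available is nearly $\lambda$. Under the lattice assumption, the number obtainable in polynomial time is $\lambda^{1/2+o(1)}$. In particular, for its decoder, $\Sigma\Delta$ quantization has the best power of $\lambda$ among all efficient quantizers, causal or not.

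The hardness proof runs a noise-shaping recursion on the frame itself. It writes $N$ prescribed numbers, each with about $b$ digits, into the samples of $f$, starting near digit $\sqrt{Nb}\log N$. If these numbers are uniformly random, the law of $f$ barely changes. A quantizer accurate to somewhat more digits must then balance them.

**Remark 1.** The time bound includes any work spent adapting the quantizer to the frame. We do not exclude a fast quantizer obtained by unlimited preprocessing of one frame, and we prove no hardness for the unperturbed harmonic frame. For the canonical dual on the uniform grid we prove the first two results, but not the third. For Sobolev duals of order up to $\sqrt N$, as used in [1], we prove conditional hardness with the weaker exponent $3/4$ (Theorem 9).

### D. Organization of the paper

Section II describes the model and constructs a family of peak polynomials. Section III contains the reduction from lattice problems, Section IV the two efficient quantizers, and Section V the analysis of optimal quantizers.

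## II. Preliminaries

Throughout, $N$ is sufficiently large. Positive constants $C,c$ may depend on $d,\rho,\sigma,f_0$ and on other fixed parameters. Constants $C_f,c_f$ may also depend on the path. We write $\|\cdot\|$ for Euclidean and operator norms, and $\|f\|_\infty=\max_{[0,1]}\|f(t)\|$.

### A. Designs and dual frames

A *design* consists of points $0\le t_1<\dots<t_N\le1$ and weights $1\ge w_1\ge\dots\ge w_N>0$ such that

- (D1) $t_{n+1}-t_n\ge N^{-4}$;
- (D2) every interval of length $1/N$ contains at most $\log N$ points;
- (D3) every closed subinterval of $[0,1]$ of length $2/N$ contains a point;
- (D4) $w_n\ge1/2$ whenever $t_n\le1/2$.

The *uniform grid* $t_n=(n-1)/N$ satisfies (D1)–(D3). Let $E$ have rows $f(t_n)$, and put

$$W=\operatorname{diag}(w_n),\qquad g_n=w_nf(t_n),\qquad F=(E^*WE)^{-1}E^*W.$$

Then

$$x-Fq=(E^*WE)^{-1}\Big(E^*WEx-\sum_nq_ng_n\Big). \tag{2}$$

Using (D3), choose one sample point $a_j$ in each interval $[4j/N,(4j+2)/N]\subset[0,1]$. We call these points *regular*. They satisfy $|a_j-a_{j'}|\ge2|j-j'|/N$.

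**Lemma 2.** *Let $f$ be analytic with linearly independent coordinates. Fix $0<\gamma\le1/2$, and let $J$ index the regular points in $[0,\gamma]$. Then the eigenvalues of $E^*WE$ lie in $[c_fN,C_fN]$. Moreover, for $\|y\|\le c_fN$ one can find in polynomial time signs $q_n$ with*
$$\Big\|y-\sum_{n\in J}q_ng_n\Big\|\le2d\|f\|_\infty .$$

*Proof:* Uniformly in unit vectors $v$, a Riemann sum gives
$$\sum_{n\in J}|\langle v,g_n\rangle|\ge\frac N8\Big(\int_0^\gamma|\langle v,f(t)\rangle|\,dt-o(1)\Big)\ge c_fN.$$
The last step uses analyticity and compactness of the sphere. Cauchy–Schwarz yields the lower eigenvalue bound, and the upper bound is immediate.

The sum above is the support function of $\sum_{n\in J}[-1,1]g_n$, so this set contains $y$. Linear programming finds a vertex of $\{a\in[-1,1]^J:\sum a_ng_n=y\}$. At most $d$ of its coordinates are not signs, and we round those. ■

### B. Random analytic paths

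In (1) we take $\sigma,\rho$ rational and assume that $f_0$ can be evaluated to $k$ digits in time polynomial in $k$. Almost surely, $f$ is analytic on a fixed complex neighborhood of $[0,1]$ and has linearly independent coordinates. For a polynomial $p=\sum\alpha_jt^j$, put
$$\|p\|_\rho=\Big(\sum_j\rho^{2j}\alpha_j^2\Big)^{1/2}\le\max_{|z|\le\rho}|p(z)|.$$
We use two elementary Gaussian facts.

**(G1)** If $\Lambda(h)=\sum c_nh(t_n)$, then $\Lambda(f)$ is Gaussian with covariance $s(\Lambda)^2I_d$. By Cauchy–Schwarz, $s(\Lambda)\ge\sigma|\Lambda(p)|/\|p\|_\rho$ for every nonzero $p$. Given $\Lambda_1(f),\dots,\Lambda_k(f)$, the vector $\Lambda(f)$ is Gaussian with covariance $s^2I_d$, where $s=\min_\beta s(\Lambda-\sum\beta_i\Lambda_i)$.

**(G2)** Adding $p$ to one coordinate of $f$ changes its law by at most $\|p\|_\rho/\sigma$ in total variation.

### C. Efficient quantizers and lattice problems

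Let $\mathcal A=\{\pm1,\pm3,\dots,\pm(2L-1)\}$, with $L$ polynomially bounded in $N$. An *efficient quantizer* is a randomized algorithm that receives the design, may read the binary digits of $E$ and $x$, and outputs $q\in\mathcal A^N$ in time polynomial in $N$.

Fix a rational $\mu>0$. The quantizer *attains accuracy* $\varepsilon$ if, for some constant $a$ and all large $N$,
$$\mathbb P(\|x-Fq\|\le\varepsilon)\ge N^{-a},$$
where $f$ is drawn from (1) and $x$ is independent and uniform on $[-\mu,\mu]^d$.

The shortest independent vectors problem (SIVP) asks for $k$ linearly independent vectors in a given $k$-dimensional lattice, the longest being as short as possible. The following assumption is standard in cryptography.

**Assumption L.** *No randomized polynomial-time algorithm approximates SIVP on all lattices within a factor polynomial in the dimension.*

We use the reduction of Ajtai [18] and Micciancio–Regev [19], in the form given by Gentry, Peikert and Vaikuntanathan [20].

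**Proposition 3.** *Let $m,\beta$ and a prime $Q\ge k\beta$ be polynomially bounded in $k$. Suppose that, for uniform $A\in\mathbb Z_Q^{k\times m}$, a polynomial-time algorithm finds with inverse-polynomial probability a nonzero $v\in\mathbb Z^m$ with $Av\equiv0\pmod Q$ and $\|v\|\le\beta$. Then Assumption L fails.*

### D. Peak polynomials

The square root in our hardness bound comes from the next lemma. Combining a few exact zeros with a Chebyshev factor is a known device; see Kahn, Linial and Samorodnitsky [21], and [22] for related polynomials.

**Lemma 4.** *Let $\log^2N\le b\le N$. For every design and every $n$ there is a polynomial $p_n$, computable in polynomial time, such that*
$$w_np_n(t_n)=1,\qquad |w_mp_n(t_m)|\le e^{-b}\quad(m>n),$$
$$\max_{|z|\le\rho}|p_n(z)|\le w_N^{-1}\exp\big(C\sqrt{Nb}\log N\big).$$
*Moreover, $w_np_n(t)\ge1$ for $t\le t_n$.*

*Proof:* Put $h=\lceil b/\log^2N\rceil$, $K=\lceil24\sqrt{Nb}\log N\rceil$, and $Z=\{m>n:t_m-t_n<h/N\}$. With $T_K$ the Chebyshev polynomial, define
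$$P(t)=\frac{T_K(1+h/N+t_n-t)}{T_K(1+h/N)}\prod_{m\in Z}\frac{t_m-t}{t_m-t_n}.$$
Then $P(t_n)=1$, and $P\ge1$ to the left of $t_n$.

By (D2), $|Z|\le h\log N$. By (D1), the product is at most $(2\rho N^4)^{|Z|}\le e^{10b}$ in modulus on $|z|\le\rho$. Also $T_K(1+s)\ge\frac12e^{K\sqrt s/2}$ for $0\le s\le1$, so $T_K(1+h/N)\ge e^{11b}$.

If $m\in Z$, then $P(t_m)=0$. For every other $m>n$, the argument of the numerator lies in $[0,1]$, so $|P(t_m)|\le e^{-b}$. On $|z|\le\rho$ the numerator is at most $C^K$. Since the weights are nonincreasing, $p_n=P/w_n$ has the stated properties. ■

## III. Hardness beyond root-exponential accuracy

To include Sobolev duals, we consider in this section all decoders
$$F=(E^*ME)^{-1}E^*M,$$
where $M$ is positive definite, $\|M\|\le1$, and $M$ is computable in polynomial time without reference to $f$. For a scalar function $h$, write $M[h]=M(h(t_m))_{m=1}^N$.

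Let $b\ge\log^2N$ and $\Gamma\ge1$, with $b$ and $\log\Gamma$ polynomially bounded. A *$(b,\Gamma)$-system* for $M$ is a family of polynomials $p_1,\dots,p_N$, computable in polynomial time, with

$$M[p_n]_n=1,\qquad|M[p_n]_m|\le e^{-2b}\quad(m>n),\qquad\|p_n\|_\rho\le\Gamma. \tag{3}$$

### A. Writing numbers into an analytic path

Set $R=\lceil N\Gamma e^b/\sigma\rceil$, and let $f^{[1]}$ denote the first coordinate of $f$.

**Lemma 5.** *Given a $(b,\Gamma)$-system and $\theta\in[0,1)^N$, one can construct a random path $\tilde f$ such that*

$$\operatorname{dist}\big(R\,M[\tilde f^{[1]}]_n-\theta_n,\mathbb Z\big)\le Ne^{-2b}\qquad(1\le n\le N). \tag{4}$$

*If $\theta$ is uniform, the law of $\tilde f$ is within $e^{-b}$ of the law (1) in total variation.*

*Proof:* Draw $f$ from (1), independently of $\theta$. For $n=N,N-1,\dots,1$, define $u_n\in[0,1)$ by

$$u_n\equiv\theta_n-R\,M[f^{[1]}]_n-\sum_{m>n}u_mM[p_m]_n\pmod1. \tag{5}$$

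Obtain $\tilde f$ by adding $R^{-1}\sum_mu_mp_m$ to the first coordinate of $f$. Then
$$R\,M[\tilde f^{[1]}]_n\equiv\theta_n+\sum_{m<n}u_mM[p_m]_n\pmod1,$$
and (3) gives (4).

Now let $\theta$ be uniform. Given $f$ and $\theta_{n+1},\dots,\theta_N$, the number $u_n$ is a fixed translate of $\theta_n$ modulo one. Hence $u$ is uniform and independent of $f$. Given $u$, the added polynomial is deterministic, with norm at most $N\Gamma/R\le\sigma e^{-b}$. Apply (G2) and average over $u$. ■

### B. From quantization to number balancing

**Proposition 6.** *Let $M$ have a $(b,\Gamma)$-system. Suppose that an efficient quantizer has error at most $\varepsilon=e^{-6b}/\Gamma$ with probability $\pi_0$. Then there is a polynomial-time algorithm that, for uniform $\theta\in[0,1)^N$, finds with probability at least $\pi_0^2-7e^{-b}$ a vector $c\in\mathbb Z^N$ satisfying*

$$c\ne0,\qquad\|c\|_\infty<2L,\qquad\operatorname{dist}(\langle c,\theta\rangle,\mathbb Z)\le e^{-b}. \tag{6}$$

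*Proof:* Construct $\tilde f$ by Lemma 5 and let $E$ be its frame. Partition $[-\mu,\mu]^d$ into congruent cubes of side $\ell\in[\varepsilon e^b,2\varepsilon e^b]$. Pick a cube uniformly, and pick $x,x'$ independently and uniformly in it. Run the quantizer on $(E,x)$ and on $(E,x')$ with independent random choices, obtaining $q,q'$. Output $c=(q-q')/2$.

Consider the event that both errors are at most $\varepsilon$, that $\|x-x'\|>2\varepsilon$, and that $\|E\|^2\le e^{2b}$. Suppose first that the path has exactly the law (1).

- Given the path and the cube, the two runs are independent and identically distributed. By Jensen's inequality both succeed with probability at least $\pi_0^2$.
- The probability that $\|x-x'\|\le2\varepsilon$ is at most $4\varepsilon/\ell\le4e^{-b}$.
- Since $\mathbb E\|E\|^2\le CN$, the bound on $\|E\|$ fails with probability at most $e^{-b}$.

For $\tilde f$, the event therefore has probability at least $\pi_0^2-6e^{-b}$.

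On this event $q\ne q'$, and $\|Fc\|\le\varepsilon+\ell\sqrt d/2\le C\varepsilon e^b$. The number $\langle M[\tilde f^{[1]}],c\rangle$ is the first coordinate of $(E^*ME)Fc$. Thus
$$R\,|\langle M[\tilde f^{[1]}],c\rangle|\le CN\Gamma\varepsilon e^{4b}=CNe^{-2b}.$$
Together with (4), this gives
$$\operatorname{dist}(\langle c,\theta\rangle,\mathbb Z)\le(CN+2LN^2)e^{-2b}\le e^{-b}.$$

It remains to implement the construction in finite precision. The quantizer reads polynomially many digits. Away from its discontinuities, (5) amplifies errors by at most $R(CN\Gamma)^N$, whose logarithm is polynomially bounded. The $u_n$ are uniform, and each entry of $E,x,x'$ has a bounded density. So these quantities are unlikely to be very close to a discontinuity of (5), or to a point where a digit read by the quantizer changes. Keeping polynomially many terms of (1) and polynomially many digits therefore reproduces both runs, except with probability $e^{-b}$. ■

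### C. The root-exponential barrier

**Theorem 7.** *Let designs with rational entries be produced by a polynomial-time algorithm, possibly randomized but independent of the path (1). Let $F=(E^*WE)^{-1}E^*W$ and $\delta>0$. Under Assumption L, no efficient quantizer attains accuracy*
$$w_N\exp(-N^{1/2+\delta}).$$
*In particular, none attains accuracy $\exp(-N^{1/2+\delta})$ with the canonical dual.*

*Proof:* Suppose that one does. We may assume $\delta<1/2$. Given a lattice dimension $k$, put $N=\lceil k^{1/\delta}\rceil$ and $\beta=6LN^2$. Choose a prime $Q\in[k\beta,2k\beta]$, and let $b=\lceil k\log Q\rceil\asymp N^\delta\log N$.

Lemma 4, applied with $2b$, gives a $(b,\Gamma)$-system for $W$ with
$$\log(w_N\Gamma)+6b=O\big(N^{1/2+\delta/2}\log^{3/2}N\big)\le N^{1/2+\delta}.$$
By Proposition 6, and Jensen's inequality if the design is random, we can solve (6) with inverse-polynomial probability.

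Take a uniform matrix $[A_1\,|\,A_2]\in\mathbb Z_Q^{k\times(N+k)}$, with $A_2$ square. With probability at least $1/4$, $A_2$ is invertible, and then $A=A_2^{-1}A_1$ is uniform. Represent its entries in $\{0,\dots,Q-1\}$ and set
$$\theta_n=\sum_{i=1}^kA_{in}Q^{-i}+Q^{-k}U_n,$$
with independent uniform $U_n\in[0,1)$. Then $\theta$ is uniform on $[0,1)^N$.

Suppose that $c$ satisfies (6). For $1\le i\le k$, the number $Q^i\langle c,\theta\rangle$ is within $1$ of $Q\mathbb Z$. So is each $Q^i\theta_n-A_{in}$. Hence $(Ac)_i$ is within $\|c\|_1+1$ of $Q\mathbb Z$. We can therefore compute $c'\in\mathbb Z^k$ with
$$Ac+c'\equiv0\pmod Q,\qquad\|c'\|_\infty\le2LN+1.$$
The nonzero vector $(c,c')$ has norm at most $\beta$ and satisfies $A_1c+A_2c'\equiv0\pmod Q$. By Proposition 3, Assumption L fails. ■

**Remark 8.** Proposition 6 also applies much closer to the threshold. Accuracy $w_N\exp(-\sqrt N\log^aN)$ with $a>2$ would balance $N$ random numbers modulo one to within $\exp(-c\log^{2a-2}N)$ in polynomial time. For one-bit quantizers the coefficients lie in $\{0,\pm1\}$, and this would surpass the Karmarkar–Karp rate.

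Let $D$ be the $N\times N$ difference matrix, with $1$ on the diagonal and $-1$ directly below it. The Sobolev dual of order $r$ corresponds to $M=N^{-2r}(D^{-r})^*D^{-r}$, which satisfies $\|M\|\le1$.

**Theorem 9.** *Sample (1) on the uniform grid and reconstruct with the Sobolev dual of an efficiently computable order $1\le r\le\sqrt N$. Under Assumption L, no efficient quantizer attains accuracy $\exp(-N^\delta\sqrt{rN})$, for any $\delta>0$.*

*Proof:* Take $b\asymp N^\delta\log N$ as above, and write $t_m=(m-1)/N$ for all integers $m$. Let $P_n$ be the polynomials of Lemma 4 for unit weights, radius $\rho+1$, and parameter $b'=2b+C_0r\log N$. Let $\ell_n$ be the polynomial of degree less than $r$ with $\ell_n(t_m)=\delta_{mn}$ for $1\le m\le r$. It is zero if $n>r$.

Choose $U$ of degree at most $3r$ by interpolation so that $V=UP_{\max(n,r)}$ satisfies
$$V(t_n)=1,\qquad V(t_m)=\ell_n(t_m)\quad(1-r\le m\le r),$$
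and so that $U(t_m)=0$ for $N<m\le N+r$. The nodes are $1/N$-separated, and $P_{\max(n,r)}\ge1$ at every node where we divide by it. Lagrange's formula gives $|U|\le N^{Cr}$ on $|z|\le\rho+1$, with $C$ independent of $C_0$. For $C_0\ge C$ we get $|V(t_m)|\le e^{-2b}$ for $n<m\le N$.

Since $V$ vanishes at $t_{N+1},\dots,t_{N+r}$, applying $(D^*)^r$ to its samples gives the samples of the polynomial
$$Y(t)=\sum_{i=0}^r(-1)^i\binom riV(t+i/N).$$
Since $V$ agrees with $\ell_n$ at $t_{1-r},\dots,t_r$, the polynomial $Y$ vanishes at $t_{1-r},\dots,t_0$. Applying $N^{2r}D^r$ to the samples of $Y$ therefore gives the samples of
$$p_n(t)=N^{2r}\sum_{i=0}^r(-1)^i\binom riY(t-i/N).$$
Thus $M[p_n]_m=V(t_m)$. We have obtained a $(b,\Gamma)$-system with
$$\log\Gamma+6b\le C\sqrt{Nb'}\log N\le N^\delta\sqrt{rN}.$$
The rest of the proof of Theorem 7 applies unchanged. ■

## IV. Efficient root-exponential accuracy

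The results of this section and the next are unconditional and use the alphabet $\{\pm1\}$.

### A. Sigma-Delta quantization with a tapered dual

We follow the strategy of [1], with a smoothly terminating dual in the spirit of [3], [4]. The required schemes come from [6], [7]; see [1, Proposition 2].

**Proposition 10.** *For every $r\ge1$ there is an explicit one-bit $\Sigma\Delta$ scheme, running in time polynomial in $N$ and $r$, that maps each $y\in[-\frac12,\frac12]^N$ to $q\in\{\pm1\}^N$ with*
$$y-q=D^ru,\qquad\|u\|_\infty\le(Cr)^r.$$
*The constant $C$ is absolute.*

On the uniform grid, take $w_n=\omega(t_n)$, where

$$\omega(t)=\sum_{j=0}^{3r}\binom{4r}{j}t^j(1-t)^{4r-j}. \tag{7}$$

This is the probability of at most $3r$ successes in $4r$ trials with success probability $t$. It decreases on $[0,1]$ and is at least $1/2$ on $[0,1/2]$. We obtain a design with $w_N\ge N^{-4r}$.

**Theorem 11.** *Let $f$ be analytic with linearly independent coordinates. There is $c_0>0$, depending only on its domain of analyticity, such that for $r=\lfloor c_0\sqrt N\rfloor$ and the weights (7), the scheme of Proposition 10 applied to $Ex$ satisfies*
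$$\|x-Fq\|\le C_fe^{-c_0\sqrt N}\qquad\text{whenever }\|x\|\le(2\|f\|_\infty)^{-1}.$$

*Proof:* Put $g=\omega f$. The $n$-th column of $E^*WD^r$ is $\sum_i(-1)^i\binom rig(t_{n+i})$, restricted to $n+i\le N$.

Since $|\omega(z)|\le(|z|+|1-z|)^{4r}$, we have $\|g\|\le C_fC^r$ on a fixed complex neighborhood of $[0,1]$. By Cauchy's estimate, the unrestricted $r$-th difference is at most $C_f(Cr/N)^r$. The omitted terms have $1\le t_{n+i}\le1+r/N$. Each term of (7) contains $(1-t)^r$, so they also contribute at most $C_f(Cr/N)^r$.

Lemma 2 now gives
$$\|x-Fq\|=\|(E^*WE)^{-1}E^*WD^ru\|\le C_f(Cr^2/N)^r.$$
Choose $c_0$ with $Cc_0^2\le e^{-1}$. ■

### B. The canonical dual

With unit weights there are no small frame vectors at which a recursion can terminate. Instead we arrange groups of samples whose signed sums are small in a controlled way.

Let $K=\lfloor\sqrt\lambda/2\rfloor$, and let $A^\pm$ be the $K$ roots of $T_K=\pm\frac12$. The two defining polynomials differ by a constant, so Newton's identities give the classical relation

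$$\sum_{a\in A^+}p(a)=\sum_{a\in A^-}p(a)\qquad(\deg p<K). \tag{8}$$

The $2K$ roots are the numbers $\cos\vartheta$ with $0<\vartheta<\pi$ and $K\vartheta\in\pm\pi/3+\pi\mathbb Z$. They are at least $2/(3K^2)$ apart, and every point of $[-1,1]$ is within $O(1/K)$ of $A^+$.

For $1\le l\le d$ and $1\le i\le K$, put
$$s_l=\frac38+\frac{l}{4(d+1)},\qquad\eta_i=\frac1{4N}\min\big\{1,(2/3)^{i-\lfloor K/2\rfloor}\big\}.$$
Choose independent uniform $\tau_{il}\in[3/8,5/8]$. The *group* $(i,l)$ consists of the positive points $\tau_{il}+A^+/4$ and the negative points $\tau_{il}+A^-/4$. We then move its positive point nearest to $s_l$ to the right by $\eta_i$.

The groups use $2dK^2\le N/2$ points. The other $N'=N-2dK^2$ points form the grid $(j-\frac12)/N'$, $1\le j\le N'$.

**Lemma 12.** *With probability $1-o(1)$, these points with unit weights form a design.*

*Proof:* The grid ensures (D3), and (D4) is trivial. Within a group, points are at least $1/(4N)$ apart. For all other pairs, a union bound over the moved and unmoved positions shows that (D1) fails with probability $O(N^{-2})$.

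A group meets a given cell $[j/N,(j+1)/N]$ with probability at most $16K/N$. These events are independent over the groups, and their probabilities sum to at most $4$. Hence at least $h$ groups meet the cell with probability at most $4^h/h!$. For $h=\lfloor(\log N)/20\rfloor$ this is $o(1/N)$. An interval of length $1/N$ is covered by two cells, and it contains at most five points of each group and two grid points. This proves (D2). ■

Rounding the points to $N$ binary digits affects none of our estimates, and the design conditions can be checked in polynomial time. These designs are therefore covered by Theorem 7. Fix one for each large $N$.

**Theorem 13.** *Let $f$ be analytic and suppose that $f'(s_1),\dots,f'(s_d)$ are linearly independent, as holds almost surely for (1). For the designs above there are $\mu_f>0$ and a polynomial-time one-bit quantizer such that, for large $N$, the canonical dual $F$ satisfies*
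$$\|x-Fq\|\le e^{-c\sqrt\lambda}\qquad(\|x\|\le\mu_f).$$
*The constant $c>0$ depends only on the domain of analyticity.*

*Proof:* Let $\|\cdot\|_*$ be the maximum norm of the coordinates in a basis $b_l=f'(s_l)+o(1)$. Such a basis can be read from difference quotients of $E$. Call vectors $v_1,\dots,v_d$ a *level of size $\eta$* if $\|v_l-\eta b_l\|_*\le\eta/(4d)$ for all $l$.

Given a residual $y$, subtract $\sum_l\pm v_l$, using the signs of the coordinates of $y$. The new residual satisfies

$$\|y'\|_*\le\max\{\|y\|_*-3\eta/4,\ 5\eta/4\}. \tag{9}$$

Apply this rule to successive levels, each with size between $2/3$ and $1$ times the preceding one. By (9), once $\|y\|_*\le2\eta$ holds before a level, it holds before every later level. Until then, the norm drops by at least $3\eta/4$ at each level. Consequently:

(∗) If the initial norm is at most $3/4$ of the sum of the sizes, the final norm is at most $5/4$ of the last size.

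We have two sequences of levels.

*Pairs.* For each $l$ and $2\le j\le N^{2/3}$, take the two grid points $j$ steps on either side of the grid point nearest to $s_l$. The difference of their frame vectors is $(2j/N')(f'(s_l)+o(1))$. Taken in decreasing order of $j$, these form levels whose sizes sum to at least $cN^{1/3}$. The last size is at most $8/N$.

*Groups.* By analyticity, $f$ is within $C_fe^{-\alpha K}$ of a polynomial of degree less than $K$ on $[0,1]$. Here $0<\alpha\le1/2$ depends only on the domain of analyticity. By (8), the signed sum of the frame vectors in group $(i,l)$ is
$$\eta_if'(s_l)+O_f\big(\eta_i/K+Ke^{-\alpha K}\big).$$
For $i\le i_*:=\lfloor K/2\rfloor+\lfloor\alpha K\rfloor$, the error term is $o(\eta_i)$. These groups form levels of sizes $\eta_i$, with sum at least $\lfloor K/2\rfloor/(4N)$.

The pairs and groups are disjoint and avoid $[0,1/10]$. To quantize $x$, first apply Lemma 2 to $E^*Ex$ with $\gamma=1/10$. Next assign alternating signs, in increasing order of position, to all points used neither in that step nor in a level. They contribute $O_f(1)$, because $f$ has bounded variation. The residual in (2) is now $O_f(1)$.

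By (∗), the pairs reduce its $\|\cdot\|_*$-norm to at most $10/N$. A second application shows that the groups reduce it to at most $\frac54\eta_{i_*}$. Equation (2) and Lemma 2 complete the proof. ■

## V. Optimal quantizers attain the entropy exponent

We now show that the words which Theorem 7 makes hard to find do exist. Fix a design for each large $N$, with $w_N\ge\exp(-N^{3/5})$. This includes unit weights and the weights of Theorem 11.

### A. A variance bound

**Lemma 14.** *For every integer $h\ge1$ there is $0<\kappa<1/4$ with the following property for large $N$. If $c\in\mathbb R^N$ has $\|c\|_\infty=1$ and its entries take at most $h$ values, then each coordinate of $\sum c_ng_n$ has standard deviation at least $\exp(-N^{1-2\kappa})$.*

*Proof:* Put $b_i=N^{1-3^{-i}}$. For some $1\le i\le h+1$, no $|c_m|$ lies in $[e^{-b_{i+1}},e^{-b_i})$. Let $n$ be the first index with $|c_n|\ge e^{-b_i}$, so that $|c_m|<e^{-b_{i+1}}$ for $m<n$.

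Take $p_n$ from Lemma 4 with parameter $2b_i$. Its modulus on $|z|\le\rho$ is at most $e^{b_{i+1}/2}$. Hence
$$\Big|\sum_mc_mw_mp_n(t_m)\Big|\ge e^{-b_i}-Ne^{-2b_i}-Ne^{-b_{i+1}/2}\ge\tfrac12e^{-b_i}.$$
By (G1), the standard deviation is at least $e^{-b_{i+1}}$. Take $2\kappa=3^{-h-2}$. ■

### B. Fourier estimates

Fix $0<\gamma\le1/8$ and an even integer $k$ with $k^{\gamma/4}\ge2^{d+2}$. Take $\kappa$ from Lemma 14 with $h=2^k+1$. Let $J$ be as in Lemma 2, let $I$ be its complement, and put $m=|I|\ge(1-\gamma)N$. For uniform $q\in\{\pm1\}^I$, define
$$X(q)=\sum_{n\in I}q_ng_n,\qquad\varphi(\xi)=\prod_{n\in I}\cos\langle\xi,g_n\rangle.$$

Choose a Schwartz function $\psi$ whose Fourier transform is even, takes values in $[0,1]$, equals $1$ on the unit ball, and vanishes outside the ball of radius $2$. With $\psi_S(y)=S^d\psi(Sy)$, put

$$Z_S(y)=\mathbb E_q\,\psi_S(y-X(q))=(2\pi)^{-d}\int\hat\psi(\xi/S)\,\varphi(\xi)\cos\langle\xi,y\rangle\,d\xi. \tag{10}$$

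We compare the three frequency scales
$$S_0=N^{-1/4},\qquad S_1=\exp(N^{1-\kappa}),\qquad S_2=2^{(1-\gamma)m/d}.$$

**Lemma 15.** *For large $N$,*
$$\mathbb E_f\int_{S_0\le\|\xi\|\le2S_1}|\varphi(\xi)|\,d\xi\le N^{-d-2}.$$

*Proof:* Fix an integer $\nu_0$ with $\kappa(\nu_0-1)/3\ge d+3$. Given $\xi$ in the stated range, put
$$\nu=\nu_0+\Big\lfloor\frac{\log_+\|\xi\|}{40\rho}\Big\rfloor\le N^{1-\kappa},\qquad B=\Big\lfloor\frac N{20\nu}\Big\rfloor\ge\frac N{40\nu}.$$
Take $\nu B$ consecutive regular points $a_j$ in $[1/4,1/2]$, and split them into $B$ classes according to $j\bmod B$. The points $x_1<\dots<x_\nu$ of one class satisfy $x_i-x_l\ge(i-l)/(20\nu)$ for $l<i$. Thus
$$\Big\|\prod_{l<i}\frac{t-x_l}{x_i-x_l}\Big\|_\rho\le\frac{(40\rho\nu)^{i-1}}{(i-1)!}\le e^{40\rho\nu}.$$
By (G1) and (D4), given $f(x_1),\dots,f(x_{i-1})$, the variable $\langle\xi,g_n\rangle$ with $t_n=x_i$ has standard deviation
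$$s\ge\tfrac12\sigma\|\xi\|e^{-40\rho\nu}\ge c\min(1,\|\xi\|).$$

Its conditional density modulo $\pi$ is at most $C(1+1/s)$. The conditional mean of $|\cos\langle\xi,g_n\rangle|^B$ is therefore at most $C(1+1/s)B^{-1/2}$. This is $O(N^{-\kappa/2})$ when $\|\xi\|\ge1$. When $\|\xi\|\le1$ we have $\nu=\nu_0$, and it is $O(N^{-1/4})$. In both cases it is at most $N^{-\kappa/3}$.

Hölder's inequality over the $B$ classes, followed by successive conditioning within each class, gives
$$\mathbb E_f|\varphi(\xi)|\le N^{-\kappa\nu/3}\le N^{-d-3}\max(1,\|\xi\|)^{-\kappa\log N/(120\rho)}.$$
Integration proves the lemma. ■

**Lemma 16.** *Let $H=Z_{S_2}-Z_{S_1}$. Uniformly in $y$,*
$$\mathbb E_f\,H(y)^k\le e^{o(N)}k^{-\gamma m/2}.$$

*Proof:* Put $\chi=\psi_{S_2}-\psi_{S_1}$. Then $\hat\chi$ vanishes on $\|\xi\|\le S_1$, and
$$\|\chi\|_1\le C,\qquad\|\chi\|_\infty+\|\hat\chi\|_1\le CS_2^d\le C2^N.$$
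The moment in question is the average of

$$\mathbb E_f\prod_{i=1}^k\chi(y-X(q^i)) \tag{11}$$

over all $k\times m$ sign matrices with rows $q^1,\dots,q^k$.

Suppose a row is not in the span of some set of other rows. Its distance from that span in the maximum norm depends only on the set of distinct columns. There are finitely many possibilities for this set, so the distance is at least some $c_k>0$. Every combination of rows, extended by zero on $J$, takes at most $2^k+1$ values. By Lemma 14 and (G1), the corresponding $X(q^i)$, conditioned on the values of $X$ at those other rows, has standard deviation at least
$$\tau=c_k\exp(-N^{1-2\kappa})$$
in each coordinate. Note that $\tau^{-1}=e^{o(N)}$ and $\tau S_1\ge N$.

*Case 1: some row is not in the span of all the others.* Condition on the values of $X$ at the other rows. By Fourier inversion, the conditional mean of the remaining factor is at most $\|\hat\chi\|_1e^{-\tau^2S_1^2/2}$ in modulus. Hence (11) is at most $(C2^N)^ke^{-N^2/2}$ in modulus, which is negligible.

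*Case 2: every row is in the span of the others.* Let $U\subset\mathbb R^k$ be the column space and $j=\dim U$. Choose $j$ independent rows. The corresponding vectors $X(q^i)$ have joint density at most $\tau^{-dj}$. So the modulus of (11) is at most

$$\tau^{-dj}\|\chi\|_1^j\|\chi\|_\infty^{k-j}\le e^{o(N)}S_2^{d(k-j)}. \tag{12}$$

A generic linear relation among the rows has all $k$ coefficients nonzero. By the Erdős–Littlewood–Offord inequality [23], a uniform sign vector satisfies such a relation with probability at most $2^{-k}\binom k{k/2}\le k^{-1/2}$. Also $U$ contains at most $2^j$ sign vectors, since some $j$ coordinates determine its elements. The probability that a random sign matrix has this particular column space is therefore at most
$$\min(2^{j-k},k^{-1/2})^m\le\big(2^{-(1-\gamma)(k-j)}k^{-\gamma/2}\big)^m=S_2^{-d(k-j)}k^{-\gamma m/2}.$$
Multiply by (12) and sum over $U$. The number of possible $U$ depends only on $k$. ■

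### C. Exponential accuracy

**Theorem 17.** *Fix a sequence of designs with $w_N\ge\exp(-N^{3/5})$, and draw $f$ from (1). Almost surely, for every $\gamma>0$ there is $\mu>0$ such that, for all large $N$,*
$$\mu\,2^{-\lambda}\le\sup_{\|x\|\le\mu}\ \min_{q\in\{\pm1\}^N}\|x-Fq\|\le2^{-(1-\gamma)\lambda}.$$

*Proof:* The lower bound follows by comparing volumes. For the upper bound, fix $\gamma\le1/8$ and use the notation above. We estimate (10) uniformly for $\|y\|\le\log N$.

*Low frequencies.* For $\|\xi\|\le2S_0$ and large $N$, we have $\varphi(\xi)\ge0$ and $\cos\langle\xi,y\rangle\ge1/2$. For $\|\xi\|\le(\|f\|_\infty\sqrt N)^{-1}$, we have $\varphi(\xi)\ge1/2$. Hence
$$Z_{S_0}(y)\ge c_fN^{-d/2}\ge3N^{-d}.$$

*Middle frequencies.* By Lemma 15, Markov's inequality and the Borel–Cantelli lemma, almost surely
$$\sup_y|Z_{S_1}(y)-Z_{S_0}(y)|\le N^{-d}$$
for all large $N$.

*High frequencies.* The function $H$ has Lipschitz constant at most $CS_2^{d+1}$. So its values on the ball $\|y\|\le\log N$ are determined to within $N^{-d}/2$ by a net of at most $e^{o(N)}2^{(d+1)N}$ points. At each of these points, Lemma 16 and the choice of $k$ give
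$$\mathbb P\big(|H(y)|>N^{-d}/2\big)\le e^{o(N)}2^{-(d+2)N}.$$
A union bound and Borel–Cantelli show that almost surely $|H|\le N^{-d}$ on the ball for all large $N$.

Together, these estimates give $Z_{S_2}(y)\ge N^{-d}$ throughout the ball. For each such $y$, some $q\in\{\pm1\}^I$ therefore satisfies
$$\psi\big(S_2(y-X(q))\big)\ge(NS_2)^{-d}.$$
Since $\psi$ decays faster than every power, this forces

$$\|y-X(q)\|\le S_2^{\gamma-1} \tag{13}$$

for large $N$.

Choose $\mu$ so small that Lemma 2 applies to $E^*WEx$ whenever $\|x\|\le\mu$. It supplies signs on $J$ that leave a residual of norm at most $2d\|f\|_\infty\le\log N$. Choose the signs on $I$ by (13). By (2),
$$\|x-Fq\|\le(c_fN)^{-1}S_2^{\gamma-1}\le2^{-(1-\gamma)^3\lambda}.$$
Applying this to a sequence of values of $\gamma$ tending to zero proves the theorem. ■
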